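# DESCRIPTIVE MAPPINGS, REPAIRABLE DECOMPOSITIONS AND THE EXISTENCE OF A CONCOURSE OF FLIGHTS

Claude

*Autonomous unpublished manuscript*

## Introduction

The purpose of this paper is to find out what one assumes in assuming that a concourse of flights exists. This notion is due to Young [14] and was carried over to the Bolza problem by Susłowska [13]; see also [12]. It replaces the nondegenerate one-to-one covering of classical field theory by two conditions. The mappings which define the field have to be *descriptive*, that is, to lift rectifiable curves locally, and the decomposition of the covered set has to be *repairable*. Both conditions refer to all rectifiable curves at once, and we know of no earlier characterization of either.

We show that the image of a descriptive $C^1$-mapping of an open set is always an injectively immersed manifold, and that the points at which the mapping is a submersion onto this manifold are dense in every fibre. A precise form of these two properties characterizes the descriptive analytic mappings. A metric form of them characterizes the $C^1$-mappings which are descriptive in a slightly weaker sense. We then characterize repairable decompositions, with the countable operations on curves understood as in Section 1. A countable decomposition into $C^1$-submanifolds is repairable exactly when the inner distance can be computed from finite fusions of fragments. In particular, every Whitney stratification of a closed set is repairable. Finally, we prove that the minimizers of an analytic problem of Tonelli type, with terminal cost bounded below, can be arranged into a concourse. For $C^\infty$ data this can fail even when the minimizers cover the domain one-to-one.

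The closest earlier results concern other kinds of lifting. Floyd [4] treated continuous curves and light open mappings. Kollár [7, Th. 31] proved that a morphism of complex varieties lifts continuous arcs if and only if it is universally open. Our Corollary 3.2 is a counterpart for rectifiable arcs and smooth domains: a holomorphic mapping with open image lifts them if and only if it is flat with reduced fibres. Mappings of bounded length distortion [11], [10] lift rectifiable curves with a linear bound on length. No bound is assumed here, and critical points do occur. Our distance condition is related to the finite permeability of Leobacher and Steinicke [8].

## 1. Preliminary notes and assumptions

We use the terminology of [13] for the problem of minimizing

$$l(x(1))+\int_0^1 f^0(x(t),u(t))\,dt,\qquad \dot x=f(x,u).$$

A *line of flight* is an admissible pair on an interval $[t_0,1]$ which satisfies the maximum principle with vanishing Hamiltonian. Let $D\subset\mathbb R^n$ be covered by a family of such lines, and let the remaining cost $J(x)$ be the same for all lines of the family through $x$. We assume that $J$ is bounded on compact subsets of $D$. Then all rectifiable curves in $D$ are bounded in the sense of [13].

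A *spray of flights* is a family of arcs $x(t,\sigma)$, $u(t,\sigma)$ of these lines, where $\sigma$ runs over an open set $G\subset\mathbb R^m$ and $t^-(\sigma)<t<t^+(\sigma)$, with $t^+\in C^1$. Denote by $S$ the set of these pairs $(t,\sigma)$, by $S^-$ the graph of $t^-$, and by $E$, $E^-$ their images under $x$. The family is subject to hypotheses H1–H4 of [13]. The first three concern smoothness. They say in particular that $x$ is of class $C^1$ and that $f(x(t,\sigma),u(t,\sigma))$ is continuous together with its derivative in $\sigma$, up to the ends of the arcs. The fourth is:

H4. The mappings $S\to E$ and $S^-\to E^-$ are descriptive.

A *concourse of flights* is a countable system of chains of sprays such that $D$ is the unimpaired union of the *constituent sets* $E$, $E^-$. The same is required of the corresponding canonical sets of points $(x,y)$, where $y$ is the conjugate function. We count the set of terminal points of the lines as one more constituent set, and we count equal sets once.

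Curves are considered up to a monotone change of parameter. We write $|C|$ for the length, $C^{-1}$ for the inverse curve, and $C_1C_2$ for the *fusion*, which runs through $C_1$ and then $C_2$. Initial arcs always have positive length. If $C_1,C_2,\dots$ are nonconstant closed curves at one point with summable lengths, then $\dots C_3C_2C_1$ is a rectifiable curve issuing from that point. Each of its initial arcs contains $C_j$ for all large $j$.

Let $F:S\to E$ be a continuous surjection, where $S\subset\mathbb R^d$ and $E\subset\mathbb R^n$. A *lift* of a curve $C:[0,a]\to E$, parametrized by arc length, is a curve $\Gamma:[0,b]\to S$ such that $F\circ\Gamma=C\circ\varphi$ for a continuous nondecreasing surjection $\varphi:[0,b]\to[0,a]$.

DEFINITION 1.1. Let $p\in S$, and let $C$ range over all nonconstant rectifiable curves in $E$ issuing from $F(p)$. At the point $p$, the mapping $F$ is called

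a) *weakly descriptive* if, for all $C$ and $\varepsilon>0$, some initial arc of $C$ has a lift from $p$ of length less than $\varepsilon$;

b) *descriptive* if, for all $C$, some initial arc of $C$ has a rectifiable lift from $p$ with $\varphi(\lambda)>0$ for $\lambda>0$;

c) *strongly descriptive* if b) holds with $\varphi$ equal to the identity.

When no point is mentioned, the condition is required at all points of $S$.

Condition b) is the one in H4 (comp. [13, (4.13)]). Clearly c) implies b), and b) implies a).

DEFINITION 1.2. A set $E\subset\mathbb R^n$ is called a *leaf* if for each $x\in E$ there is a $C^1$-submanifold $M_x$ of $\mathbb R^n$, with $x\in M_x\subset E$, which contains all sufficiently short curves of $E$ issuing from $x$.

Every submanifold is a leaf, and so is a dense line on a torus. A neighbourhood of $x$ in one choice of $M_x$ lies in any other choice, so $r(x)=\dim M_x$ is well defined. Moreover, $M_x$ can serve as $M_{x'}$ whenever $x'$ is joined to $x$ by a sufficiently short curve in $E$. Hence $r$ is constant along rectifiable curves, and the sets $M_x$ make $E$ an injectively immersed manifold, whose components may differ in dimension.

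Suppose that $S$ is open, $F\in C^1$ and $E$ is a leaf. Then $F$ maps a neighbourhood of $p$ into $M_{F(p)}$. We call $p$ *regular* if $\operatorname{rank}dF(p)=r(F(p))$. The regular points form an open set.

Now let $D$ be the union of countably many sets $D_i$. A *fragment* is a rectifiable curve in $D$ which, apart from its ends, lies in one $D_i$. We give the countable operations of [13, Section 6] the following precise meaning. Let $C$ be a rectifiable curve in $D$, and let $I_j$ be countably many non-overlapping parameter intervals on each of which $C$ is a closed curve. Let $C^\circ$ be obtained by replacing each arc $C|I_j$ by the constant curve at its end point. Then $C^\circ$ results from $C$ by *trimming* these arcs, and $C$ is the *embellishment* of $C^\circ$ by them.

DEFINITION 1.3. Let $K_1$ be the smallest class of rectifiable curves which contains the fragments and is closed under fusion and under embellishment by its own members. The decomposition is *repairable*, and $D$ is the *unimpaired union* of the $D_i$, if every rectifiable curve in $D$ results from a member of $K_1$ by trimming members of $K_1$.

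## 2. Auxiliary lemmas

In this section and the next, $S\subset\mathbb R^d$ is open, $F:S\to\mathbb R^n$ is of class $C^1$, and $E=F(S)$.

The first lemma is proved by repeating a very small closed curve many times. This device is familiar from the study of compositions of functions of bounded variation [6].

LEMMA 2.1. *Let $F$ be weakly descriptive at $p$, let $x=F(p)$ and $k\ge1$. Suppose that there are arbitrarily short curves in $E$ leading from $x$ to points of $k$-dimensional $C^1$-submanifolds contained in $E$. Then for every $\varepsilon>0$ a curve of length at most $\varepsilon$ in $F^{-1}(x)$ leads from $p$ to a point where $\operatorname{rank}dF\ge k$.*

Proof. We may assume that the closed ball $B$ with centre $p$ and radius $2\varepsilon$ lies in $S$. For $a\ge0$, denote by $Q_a$ the set of end points of those curves from $p$, of length at most $\varepsilon$, along which $|F-x|\le a$. By the Arzelà–Ascoli theorem and the lower semicontinuity of length, for each $\rho>0$ there is $a>0$ such that

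$$\operatorname{dist}(z,Q_0)<\rho\quad\text{for all } z\in Q_a.\tag{2.1}$$

Suppose, contrary to the assertion, that $\operatorname{rank}dF<k$ on $Q_0$. We construct closed curves $C_1,C_2,\dots$ at $x$.

Given $j$, put $\eta=2^{-j}/(6k^2\varepsilon)$. Choose $\rho\in(0,\varepsilon/2)$ such that $\|dF(z)-dF(q)\|\le\eta$ for $z,q\in B$ with $|z-q|\le2\rho$. Choose $a_j\in(0,2^{-j}]$, smaller than its predecessors, for which (2.1) holds. Take a $k$-dimensional submanifold $N\subset E$ and a point $x'\in N$ joined to $x$ by a curve in $E$ of length less than $a_j/2$.

Let $e_1,\dots,e_k$ be an orthonormal basis of $T=T_{x'}N$. Let $\psi(v)=x'+v+o(|v|)$, $v\in T$, be a local $C^1$-parametrization of $N$. Denote by $\Sigma$ the closed curve at $x'$ which runs out and back along each of the arcs $\psi([0,h]e_i)$. As $h\to0$, we have $|\Sigma|=(2k+o(1))h$. For a unit vector $w\in T$, some $|w\cdot e_i|$ is at least $k^{-1/2}$. We can therefore fix $h$ so small that $|\Sigma|\le\min(a_j/2,\,3k^2\eta\rho)$ and

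$$\max_i|w\cdot(\psi(he_i)-x')|\ge\frac{|\Sigma|}{3k^2}\quad\text{for all unit } w\in T.\tag{2.2}$$

We claim that every lift $\Gamma$ of $\Sigma$ which starts in $Q_{a_j}$ satisfies

$$|\Gamma|\ge\frac{|\Sigma|}{3k^2\eta}=2^{j+1}\varepsilon|\Sigma|.\tag{2.3}$$

This is clear if $|\Gamma|\ge\rho$. Otherwise $\Gamma$ lies in the ball of radius $2\rho$ about some $q\in Q_0$. Since $\operatorname{rank}dF(q)<\dim T$, there is a unit vector $w\in T$ orthogonal to the range of $dF(q)$. The gradient of $w\cdot F$ has norm at most $\eta$ in that ball, so (2.2) gives (2.3).

Let $C_j$ go from $x$ to $x'$, run $m_j$ times through $\Sigma$, and return to $x$ the same way, where $2^{-j}\le m_j|\Sigma|\le2^{1-j}$. Then $|C_j|\le3\cdot2^{-j}$, and $C_j$ stays within distance $a_j$ of $x$.

By assumption, some initial arc of $\dots C_3C_2C_1$ has a lift from $p$ of length less than $\varepsilon$. Hence so has $\dots C_{j+1}C_j$ for some $j$. All points of the latter lift belong to $Q_{a_j}$. By (2.3), its length is at least $2^{j+1}\varepsilon m_j|\Sigma|\ge2\varepsilon$, a contradiction. ∎

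LEMMA 2.2. *Let $E$ be a leaf. Let $\gamma:[0,1]\to F^{-1}(x)$ be a rectifiable curve, of class $C^1$ on $(0,1)$, such that $\gamma(\tau)$ is regular for $\tau>0$. Then $F$ is strongly descriptive at $p=\gamma(0)$.*

Proof. If $r=r(x)=0$, there is no curve to be lifted. Otherwise we shorten $\gamma$, restrict $F$ to a neighbourhood of $p$ and pass to a chart of $M_x$. We may thus assume that $F$ takes values in $\mathbb R^r$ and that $x=0$.

Choose a $C^1$ matrix function $R(\tau)$ on $(0,1)$, so close to the transpose of $dF(\gamma(\tau))$ that $dF(\gamma(\tau))R(\tau)$ is invertible. The mapping

$$(\tau,w)\mapsto(\tau,F(\gamma(\tau)+R(\tau)w))$$

is the identity on $(0,1)\times\{0\}$ and has an invertible differential there. It is therefore a diffeomorphism between neighbourhoods of this segment. Inverting it, we obtain a $C^1$-mapping $\Psi$, defined near the segment, with

$$F(\Psi(\tau,v))=v,\qquad\Psi(\tau,0)=\gamma(\tau).$$

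Put $I_j=[2^{-j-1},2^{-j}]$ for $j\ge1$. There are $\rho_j,A_j>0$ such that, for $\tau\in I_j$ and $|v|\le\rho_j$, the mapping $\Psi$ is defined and

$$|\Psi_\tau(\tau,v)|\le|\gamma'(\tau)|+1,\qquad\|\Psi_v(\tau,v)\|\le A_j.$$

Let $C$ be a rectifiable curve issuing from $0$. Choose $s_1>s_2>\dots\to0$ so that $C|[0,s_j]$ has length at most $\min(\rho_j,2^{-j}/A_j)$. Let $\tau(s)$ be the increasing function which maps each $[s_{j+1},s_j]$ affinely onto $I_j$, and put

$$\Gamma(0)=p,\qquad\Gamma(s)=\Psi(\tau(s),C(s))\quad\text{for }0<s\le s_1.$$

Then $F\circ\Gamma=C$. On $[s_{j+1},s_j]$ we have $|\Gamma(s)-\gamma(\tau(s))|\le2^{-j}$, so $\Gamma$ is continuous at $0$. The length of $\Gamma$ on this interval is at most $\int_{I_j}(|\gamma'|+1)\,d\tau+2^{-j}$, and these numbers are summable. ∎

## 3. Descriptive mappings

THEOREM 3.1. *A $C^1$-mapping $F$ is weakly descriptive if and only if $E$ is a leaf and every $p\in S$ can be joined to regular points by arbitrarily short curves in the fibre $F^{-1}(F(p))$.*

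Proof. Let $F$ be weakly descriptive and let $x\in E$. Choose $q\in F^{-1}(x)$ at which the rank of $dF$ attains its largest value $r$ on this fibre.

Suppose that the rank exceeds $r$ at points $q_j\to q$. A suitable small $(r+1)$-dimensional disc through $q_j$ is mapped onto a submanifold of the same dimension. The images of the segments $[q,q_j]$ join $x$ to these submanifolds, and their lengths tend to $0$. Lemma 2.1 then gives a point of $F^{-1}(x)$ of rank greater than $r$, which is impossible.

Since the rank is lower semicontinuous, it equals $r$ near $q$. By the rank theorem, $F$ maps some neighbourhood $U$ of $q$ onto an $r$-dimensional submanifold $M_x$.

Suppose that $E$ contains curves $C_j$ from $x$, with $|C_j|\le2^{-j}$, which leave $M_x$. Then no initial arc of $\dots(C_2C_2^{-1})(C_1C_1^{-1})$ lies in $F(U)$. But a sufficiently short lift from $q$ lies in $U$, a contradiction. Hence $E$ is a leaf. The second condition is trivial if $r=0$, and otherwise follows from Lemma 2.1 applied to $M_x$.

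Conversely, let the two conditions hold, and let $C$ issue from $x=F(p)$. Go from $p$ to a regular point $q$ along a curve in the fibre of length less than $\varepsilon/2$. There is a local $C^1$ right inverse $\chi$ of $F$ on $M_x$ with $\chi(x)=q$. Continue along $\chi\circ C$, using an initial arc of $C$ whose image under $\chi$ is shorter than $\varepsilon/2$. ∎

COROLLARY 3.1. *Let $S$ be connected and let $F$ be weakly descriptive. If $dF$ is injective at one point, then it is injective at all points.*

Proof. Any two points of $E$ are joined by a rectifiable curve in $E$, so $r\equiv d$. Regular points are therefore isolated in their fibres, and a curve in a fibre which reaches one of them is constant. By Theorem 3.1, all points are regular. ∎

THEOREM 3.2. *For a real analytic mapping $F$ the following conditions are equivalent:*

(i) *$F$ is strongly descriptive;*

(ii) *$F$ is descriptive;*

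(iii) *$F$ is weakly descriptive;*

(iv) *$E$ is a leaf and the regular points are dense in every fibre.*

Proof. In view of Theorem 3.1, we need only show that (iv) implies (i). Let $x=F(p)$. The regular points of $F^{-1}(x)$ are those at which some minor of $dF$ of order $r(x)$ is nonzero. They form a semianalytic set with $p$ in its closure. By the curve selection lemma [9], there is an analytic arc $\gamma$ with $\gamma(0)=p$ which lies in this set for $\tau>0$. Now apply Lemma 2.2. ∎

Thus the functions $p_1p_2$ and $p_1^3+p_2^3$ on $\mathbb R^2$ are descriptive, while $p_1^3$, $p_1^2p_2$ and $p_1^2+p_2^2$ are not.

COROLLARY 3.2. *Let $S\subset\mathbb C^d$, and let $F:S\to\mathbb C^k$ be holomorphic with open image. Then $F$ is descriptive if and only if every nonempty fibre is reduced and of pure dimension $d-k$, that is, $F$ is flat with reduced fibres.*

Proof. The regular points are those of complex rank $k$. If they are dense in a fibre, then the fibre is a generically reduced complete intersection of pure dimension $d-k$. A complete intersection has no embedded components, so the fibre is reduced. Conversely, the smooth points of a reduced fibre of pure dimension $d-k$ are dense in it, and they are regular by the Jacobian criterion. ∎

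EXAMPLE 3.1. Theorem 3.2 is false for $C^\infty$-mappings. Put $\omega(s)=e^{-1/s}\sin(1/s)$, $\omega(0)=0$, and

$$F(p_1,p_2,p_3)=e^{p_3}\,p_2\,\omega(p_1^2+p_2^2).$$

Here $E=\mathbb R$. All critical points lie in the plane $p_2=0$. This plane is contained in $F^{-1}(0)$, and regular points are dense in it. So $F$ satisfies (iv), and also (iii) by Theorem 3.1.

Consider a lift of $C(s)=s$ from the origin with $\varphi(\lambda)>0$ for $\lambda>0$. Along it, $p_1^2+p_2^2$ would be positive, would avoid all the values $1/(j\pi)$, and would tend to $0$ as $\lambda\to0$. This is impossible, so $F$ is not descriptive.

## 4. Repairable decompositions

Let $D\subset\mathbb R^n$ be the union of countably many arbitrary sets $D_i$. A finite fusion of fragments will be called a *broken line*. Denote by $\Delta(x,x')$ the infimum of the lengths of curves in $D$ from $x$ to $x'$, and by $\Delta_0(x,x')$ the same infimum over broken lines. The value $+\infty$ is allowed.

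DEFINITION 4.1. A set $P$ of parameter values of a curve $C$ is called *traced* if $C=B\circ\varphi$ on $P$, where $B$ is a rectifiable curve lying entirely in one $D_i$ and $\varphi$ is nondecreasing on $P$.

Single points and subsets of traced sets are traced. The closure of a traced set is traced as well. To see this, extend $\varphi$ to the new points by its left limit where there is one, and by its right limit otherwise.

We consider two conditions on a rectifiable curve $C:[0,a]\to D$ parametrized by arc length:

R1. The interval $[0,a]$ is a countable union of traced sets.

R2. $\liminf_{s\to0+}\Delta_0(C(0),C(s))=0$.

THEOREM 4.1. *The following conditions are equivalent:*

(i) *the decomposition is repairable;*

(ii) *all rectifiable curves in $D$ satisfy R1, and $\Delta_0=\Delta$;*

(iii) *all nonconstant rectifiable curves in $D$ satisfy R1 and R2.*

*If each $D_i$ is a countable union of $C^1$-submanifolds, then R1 holds automatically.*

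Proof. We first show that (i) implies (ii). Consider R1 together with the property

$$\Delta_0(C(s),C(t))\le\text{length of } C|[s,t]\quad\text{for all } s\le t.\tag{4.1}$$

Both hold for fragments and are preserved by fusion. Let $C$, $I_j$, $C^\circ$ be as in Section 1, with $C$ parametrized by arc length.

Suppose that $C^\circ$ and all $C|I_j$ have the two properties. Then $C$ satisfies R1, since $C=C^\circ$ outside the $I_j$. For $s,t$ not in the same $I_j$, we obtain (4.1) by passing from $s$ to the end of the interval containing it (if there is one), then along $C^\circ$, and then within the interval containing $t$. Thus all members of $K_1$ have both properties.

Suppose next that $C$ has them. Then $C^\circ$ satisfies R1, being constant on each $I_j$ and equal to $C$ elsewhere. In (4.1) it suffices to take $s,t$ outside the interiors of the $I_j$. For any finite family of intervals $I_j\subset[s,t]$, the triangle inequality gives

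$$\Delta_0(C(s),C(t))\le t-s-\sum|I_j|.$$

The infimum of the right-hand side is the length of $C^\circ|[s,t]$. So trimming preserves both properties, and (ii) follows.

Evidently (ii) implies (iii). We now assume (iii) and prove (i) by a Baire category argument (comp. the transfinite induction in [8, Th. 15]). Fix $C:[0,a]\to D$. Call $[s,t]$ *good* if, for every $\varepsilon>0$, the arc $C|[s,t]$ results from some $\hat C\in K_1$ by trimming members of $K_1$ of total length less than $\varepsilon$. Such a $\hat C$ will be called an *$\varepsilon$-repair*. The union of two adjacent good intervals is good.

Let $P$ be the closed set of points of $[0,a]$ which have no neighbourhood all of whose compact subintervals are good. By compactness, every compact interval disjoint from $P$ is good. It remains to show that $P$ is empty.

*Step 1: if $(s,t)$ is disjoint from $P$, then $[s,t]$ is good.* By symmetry, it suffices to treat $[s,t']$ with $s<t'<t$. By R2, there are $s_j\downarrow s$ with $s_1<t'$, and broken lines $B_j$ from $C(s)$ to $C(s_j)$ with $\sum|B_j|<\varepsilon$. Let $\hat C_j$ be a $2^{-j}\varepsilon$-repair of $C|[s_{j+1},s_j]$. The curves $L_j=B_{j+1}\hat C_jB_j^{-1}$ are closed, belong to $K_1$ and have summable lengths. Hence

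$$\dots L_2L_1B_1=\dots\hat C_2\,(B_2^{-1}B_2)\,\hat C_1\,(B_1^{-1}B_1)$$

is an embellishment of $B_1$ and belongs to $K_1$. The right-hand side shows that it is a $3\varepsilon$-repair of $C|[s,s_1]$. We fuse it with an $\varepsilon$-repair of $C|[s_1,t']$.

*Step 2: $P$ is empty.* Otherwise, by R1 and Baire's theorem, there is a relatively open interval $U$ such that $P\cap U$ is nonempty and traced, say by $B$ in $D_i$. We shall show that each $[s,t]\subset U$ is good, which contradicts the definition of $P$. By Step 1, we may assume that $s,t\in P$.

Let $(s_j,t_j)$ be the components of $[s,t]\setminus P$, and put $B_j=B|[\varphi(s_j),\varphi(t_j)]$. Then $\sum|B_j|\le|B|$. Choose $N$ with $\sum_{j>N}|B_j|<\varepsilon$. By Step 1, choose $2^{-j}\varepsilon$-repairs $\hat C_j$ of $C|[s_j,t_j]$.

Remove the first $N$ components from $[s,t]$. On each of the finitely many remaining intervals, replace the arcs $C|[s_j,t_j]$ by $B_j$. The resulting curve is a uniform limit of curves of bounded length and lies in $D_i$, so it is a fragment. Embellish it by the closed curves $\hat C_jB_j^{-1}$, inserted at $s_j$. This gives a member of $K_1$ in which $B_j$ has become $\hat C_j(B_j^{-1}B_j)$. The fusion of these curves with $\hat C_1,\dots,\hat C_N$, in their natural order, is a $3\varepsilon$-repair of $C|[s,t]$. This proves (i).

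Finally, a $C^1$-submanifold is a countable union of bi-Lipschitz images $T$ of closed balls. If $T\subset D_i$, then $C^{-1}(T)$ is traced: linear interpolation in the ball extends the restriction of $C$ to this closed set to a Lipschitz curve in $T$. ∎

Both R1 and (4.1) pass to subarcs and survive the trimming of arbitrary closed arcs. The theorem is therefore unchanged if these further operations are allowed in Definition 1.3.

COROLLARY 4.1. *Every Whitney stratification of a closed set $D\subset\mathbb R^n$ is repairable. So is every locally finite partition of a closed set into subanalytic sets.*

Proof. We verify R2 by means of the usual radial vector field (comp. [1]). Fix $x\in D$ and put $h(z)=|z-x|$. A small ball about $x$ meets only finitely many strata, all having $x$ in their closure. By Whitney's condition (b), the angle between $z-x$ and the stratum through $z$ tends to $0$ as $z\to x$. So the gradient $\nabla h$ along the strata has norm at least $1/2$ in a punctured ball about $x$.

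From a point $z$ of this ball, follow a maximal integral curve of the continuous field $-\nabla h/|\nabla h|^2$ in the stratum of $z$. Its speed is at most $2$, and $h$ decreases along it at unit rate. It therefore converges, either to $x$ or to a point of a stratum of lower dimension. In the second case we repeat the construction. After finitely many steps we obtain $\Delta_0(z,x)\le2|z-x|$, which implies R2.

A locally finite subanalytic partition can be refined to a Whitney stratification [5, Part I, Ch. 1]. Fragments of the refinement are fragments of the partition, so the second assertion follows. ∎

EXAMPLE 4.1. Let $\alpha>0$. Decompose the plane into three analytic manifolds: the origin, the spiral $r=\theta^{-\alpha}$, $\theta>0$, and the rest. This decomposition is repairable if and only if $\alpha>1$.

Indeed, R2 is in question only at the origin. If $\alpha>1$, a nearby point is joined to the origin by a short circular arc followed by a short arc of the spiral. Let $\alpha\le1$. On a curve tending to the origin within one of the other two pieces, the continuous polar angle differs from $r^{-1/\alpha}$ by a bounded amount. Its $j$-th turn has length at least a constant multiple of $j^{-\alpha}$. Hence no nonconstant fragment reaches the origin.

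## 5. The structure of a concourse of flights

THEOREM 5.1 (main theorem). *Consider countably many families of arcs of lines of flight which satisfy H1–H3, with $t^-$ and $t^+$ of class $C^1$.*

(a) *If a family satisfies H4, then $E$ and $E^-$ are leaves, and the regular points are dense in every fibre of $S\to E$ and of $S^-\to E^-$. The converse holds if $t^-$ is analytic and $x(t,\sigma)$ is analytic near $S\cup S^-$.*

(b) *Let a family satisfy H4, and let $G$ be connected. If the matrix $(x_t,x_\sigma)$ has rank $m+1$ at one point of $S$, then it has this rank throughout $S$.*

(c) *Let all the families satisfy H4, let the terminal set be a countable union of $C^1$-submanifolds, and let the constituent sets cover $D$. Then $D$ is their unimpaired union if and only if $\Delta_0=\Delta$.*

Proof. The set $S$ is open, and it is connected when $G$ is. The locally bi-Lipschitz parametrization $\sigma\mapsto(t^-(\sigma),\sigma)$ identifies $S^-\to E^-$ with a $C^1$-mapping of $G$. So (a) follows from Theorems 3.1 and 3.2, and (b) from Corollary 3.1.

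By (a), each of $E$, $E^-$ is the image of the open set of regular points, on which the rank is locally constant. Each is therefore a countable union of submanifolds, and (c) follows from Theorem 4.1. ∎

## 6. The existence of a concourse of flights

We now consider the problem of minimizing

$$g(z(1))+\int_t^1L(z(s),\dot z(s))\,ds\tag{6.1}$$

with $z(t)\in\mathbb R^k$ given. We assume that $g$ and $L$ are of class $C^\infty$, that $g$ is bounded below, and that $L$ is of Tonelli type. By this we mean that $L_{uu}$ is positive definite and

$$\theta_1(|u|)\le L(z,u)\le\theta_2(|u|)$$

for continuous functions $\theta_1,\theta_2$ with $\theta_1(s)/s\to\infty$ as $s\to\infty$. The Euler flow is then complete.

Let $z(t,\xi)$ be the extremal with $z(1)=\xi$ and $L_u(\xi,\dot z(1))=-\nabla g(\xi)$. Put $X(t,\xi)=(t,z(t,\xi))$. We use the following classical facts (see [3, Ch. 6]). Minimizers exist for all initial data and are among these extremals, and the minimal value is continuous. If $z(\cdot,\xi)$ is a minimizer on $[t',1]$ and $t'<t\le1$, then it is the only minimizer from $X(t,\xi)$, and $\det z_\xi(t,\xi)\ne0$.

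To put the problem in the form of [13], take

$$x=(x^0,z),\quad f=(1,u),\quad f^0=L,\quad l(x)=g(z)+(x^0-1)\mathcal H(z,-\nabla g(z)),$$

where $\mathcal H$ is the Legendre transform of $L$. The last term vanishes for $x^0=1$ and makes the Hamiltonian zero. The lines of flight with $x^0=t$ are then the curves $X(\cdot,\xi)$. We retain their minimizing arcs, which cover $D=[0,1]\times\mathbb R^k$.

The use of subanalytic stratifications in the next proof goes back to work on regular synthesis, see [2].

THEOREM 6.1. *If $L$ and $g$ are moreover analytic, then the minimizers of (6.1) can be arranged into a concourse of flights covering $D$.*

Proof. Let $A\subset[0,1]\times\mathbb R^k$ be the closed set of pairs $(t,\xi)$ for which $z(\cdot,\xi)$ is a minimizer on $[t,1]$. Comparison with a constant curve bounds the length of a minimizer, locally uniformly in its initial point. Hence $X:A\to D$ is proper.

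Locally, $(t,\xi)\in A$ means that no $\xi'$ in a fixed closed ball gives the same point $X(t,\xi)$ and a smaller cost. So $A$ is subanalytic. It has the form $\{\tau(\xi)\le t\le1\}$, and the graph $T$ of $\tau$ is subanalytic too. We have $\tau<1$, because $z(t,\cdot)$ is injective on any given ball when $t$ is close to $1$.

We use the following theorem [5, Part I, 1.7]. If an analytic mapping is proper on a closed subanalytic set, then this set and its image have subanalytic Whitney stratifications such that each stratum is mapped submersively onto a stratum. They can be chosen compatible with a given locally finite family of subanalytic sets.

Apply this first to the projection $A\to\mathbb R^k$ and the set $T$. The projection is injective on $T$, so the strata in $T$ are graphs of analytic functions. Apply it next to $X|A$ and these strata. We obtain a locally finite partition of $\mathbb R^k$ into subanalytic analytic submanifolds $G_j$ with two properties: $\tau$ is analytic on $G_j$, and $X$ maps the graph $T_j$ of $\tau|G_j$ submersively onto a stratum of $D$.

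Let $\sigma\mapsto\xi(\sigma)$ be an analytic local diffeomorphism of a disjoint union of open balls onto $G_j$. Define the $j$-th family by

$$x(t,\sigma)=X(t,\xi(\sigma)),\qquad t^-(\sigma)=\tau(\xi(\sigma)),\qquad t^+=1.$$

It is analytic, so H1–H3 hold. We have $E_j^-=X(T_j)$ and $E_j=X(A_j)$, where $A_j=\{\xi\in G_j,\ \tau(\xi)<t<1\}$.

By the facts recalled above, $X$ is an injective immersion on $A_j$, and $A\cap X^{-1}(E_j)=A_j$. By properness, it is an embedding. Thus both mappings in H4 are submersions onto submanifolds, and hence descriptive. Each family is a spray, which we regard as a chain with one member.

The sets $E_j$, the distinct sets among the $E_j^-$, and $\{1\}\times\mathbb R^k$ form a locally finite subanalytic partition of $D$. It is repairable by Corollary 4.1. The same corollary applies to the canonical sets, because $(t,\xi)\mapsto(X(t,\xi),y(t,\xi))$ is analytic, injective and proper on $A$. ∎

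THEOREM 6.2. *Let $k=1$ and $L=u^2/2$. There is $g\in C^\infty(\mathbb R)$, bounded below, such that the lines $X(\cdot,\xi)$ cover $D$ one-to-one and are all minimizers on $[0,1]$, but their arcs cannot be arranged into a concourse of flights covering $D$. This holds even if the functions $t^-$ are not required to be of class $C^1$.*

Proof. Let $\Lambda\subset\mathbb R$ be a compact nowhere dense set of positive measure. Take a $C^\infty$-function $\omega\ge0$ which vanishes exactly on $\Lambda$ and equals $2$ outside a bounded interval. Let $g''=\omega-1$. Then $g$ is bounded below, and

$$z(t,\xi)=\xi+(1-t)g'(\xi),\qquad z_\xi(t,\xi)=t+(1-t)\omega(\xi).$$

For each $t\in[0,1]$, the function $z(t,\cdot)$ is an increasing bijection of $\mathbb R$. Exactly one line passes through each point of $D$, and so it is the minimizer. Define $\Xi:D\to\mathbb R$ by $\Xi(X(t,\xi))=\xi$. The set $Z=X(\{0\}\times\Lambda)$ has linear measure $\int_\Lambda\omega=0$, whereas $\Xi(Z)=\Lambda$.

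Suppose that a concourse exists. In each of its sprays,

$$\Xi(x(t,\sigma))=z(t,\sigma)+(1-t)u(t,\sigma),$$

where $z(t,\sigma)$ denotes the second component of $x(t,\sigma)$. This function depends only on $\sigma$, and it is of class $C^1$ by H1 and H3. By H4, every nonconstant rectifiable curve in a set $E^-$ therefore has an initial arc along which $\Xi$ is of bounded variation.

By Theorem 4.1, a segment containing $Z$ satisfies R1. Hence some rectifiable curve $B$, lying in one constituent set, meets $Z$ in a set whose image under $\Xi$ has positive measure. This constituent set meets $\{t=0\}$, so it is one of the sets $E^-$.

Parametrize $B$ by arc length. The set $B^{-1}(Z)$ is null by the area formula, and $h=\Xi\circ B$ maps it onto a set of positive measure. So there is $s_0$ in no neighbourhood of which $h$ is Lipschitz. Choose $s_j\ne s_j'$ within $2^{-j}$ of $s_0$, and positive integers $m_j$, such that

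$$|h(s_j)-h(s_j')|\ge2^j|s_j-s_j'|,\qquad 2^{-j}\le m_j|s_j-s_j'|\le2^{2-j}.$$

Let $C_j$ follow $B$ from $s_0$ to $s_j$, go to $s_j'$ and back $m_j$ times, and return to $s_0$. The lengths $|C_j|$ are summable, and the variation of $\Xi$ along each $C_j$ is at least $2$. Thus $\Xi$ has infinite variation on every initial arc of the rectifiable curve $\dots C_3C_2C_1$ in $E^-$, a contradiction. ∎

## 7. Conclusions

1. A spray may have critical points, but they add nothing to the covered set $E$, since every point of $E$ is also the image of a regular point. If $J(x(t,\sigma))$ is of class $C^1$, as in the proof of Lemma 4.2 in [13], then local right inverses show that $J$ is a $C^1$-function on the manifold $E$. A spray with connected $G$ which is an immersion somewhere has no focal points in $S$.

2. Analyticity entered Theorem 3.2 only through curve selection in a fibre. The theorem therefore also holds for $C^1$-mappings definable in an o-minimal expansion of the real field. It holds as well for $C^\infty$-mappings all of whose germs are contact equivalent to analytic ones, because contact equivalence preserves the fibre and the rank along it.

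3. For general $C^1$-mappings we have characterized only the weak form of H4. For H4 itself, Theorem 3.1 gives a necessary condition and Lemma 2.2 a sufficient one, and Example 3.1 shows that the necessary condition does not suffice.

4. The assertion about $E^-$ in Theorem 5.1 needs the smoothness of $t^-$. For $x(t,\sigma)=(t,\sigma)$, hypothesis H4 always holds, and $E^-$ is the graph of $t^-$.
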